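# Global Approximation Framework for Sparse-Feedback Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns $\mathcal H_2$-guaranteed sparse-feedback linear-quadratic (LQ) control with polytopic uncertainty, a diagonal Lyapunov matrix and an $\ell_0$-penalty. Existing algorithms for this problem are guaranteed to reach only coordinatewise minimizers, stationary points or local minimizers. We obtain three results. First, a deterministic polynomial-time algorithm competes with every feasible design, including the globally optimal one. For a diagonal input weight, it loses a factor $1+\epsilon$ on the LQ term and a factor $O(1+\kappa^2/\epsilon^2)$ on the penalty term. Here $\kappa$ is a condition number of the competing design, and neither factor depends on the dimensions. Second, the order $\kappa^2/\epsilon^2$ is optimal unless $\mathrm P=\mathrm{NP}$. Third, the iteration of Feng, Ni and Zhang can miss the optimal value by a factor proportional to the state dimension, which answers their question negatively. When started from our output, it inherits the global guarantee.

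## 1 Introduction

Each nonzero entry of a feedback gain is a communication link, so a distributed controller must balance performance against sparsity. Feng, Ni and Zhang [1] express this balance as an $\ell_0$-penalized semidefinite program. They approximate its objective $H_0$ by continuous functions $H_\sigma$ and prove that the optimal values $H_\sigma^*$ converge as $\sigma\downarrow0$ [1, Theorem 3].

To minimize $H_\sigma$, they use block successive upper-bound minimization (BSUM) and prove that its cluster points are coordinatewise minimizers [1, Theorem 4]. Global optimality follows if the limit $H_\sigma^\infty$ of the objective values equals $H_\sigma^*$ [1, Theorem 5]. They leave open whether this equality holds.

The aim of this paper is to replace that conditional statement by an unconditional comparison with the global minimum, and to determine how good such a comparison can be in polynomial time.

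### 1.1 Related Works

**1) Sparse-feedback LQ control.** Sparsity-promoting LQ design was developed in [4]. The closest works to ours are [1] and its two sequels, which treat group penalties. In [2], a proximal method converges to a critical point of a penalized reformulation. In [3], Douglas–Rachford splitting converges to a stationary point if its iterates stay in a smooth region, and stationary points in the relative interior of the domain are shown to be local minimizers. None of these results bounds the gap to the optimal value. Approximation guarantees are known for other design problems, such as sparsifying consensus networks [5] and minimal controllability [6]. The hardness proof in [6], like ours, starts from hitting sets.

**2) Sparse optimization.** For smooth convex objectives, accuracy can be traded for sparsity [7], and a support larger by the order of the restricted condition number suffices [8]. The exponent of this dependence is optimal under a small-set expansion hypothesis [9]. These results do not cover matrix inequality constraints, which thresholding may violate. Our relaxation combines the semidefinite perspective constraints of [10] with disjunctive convexification [11].

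**3) Matrix sparsification.** Sampling and rescaling entries approximates a matrix in spectral norm [12], with logarithmic losses in the general bounds of [13]. In related problems, such losses are avoided by resolvent barriers [14], by treating heavy rows separately [15], and by recent algorithms for Kadison–Singer partitions and graph signings [16, 17]. Our rounding uses the first two ideas and pessimistic estimators [18]. It must also control a quadratic cost without a constant-factor loss, so we prove it directly.

### 1.2 Contributions

**1)** For every $\sigma\ge0$, we compute in polynomial time a feasible $\widehat W$ such that every feasible $W$ satisfies
$$H_\sigma(\widehat W)\le(1+\epsilon)\,(\text{LQ term of }W)+c_0\chi\max\{1,\kappa(W)^2/\epsilon^2\}\,(\text{penalty term of }W).$$
Here $c_0$ is absolute, and $\chi=1$ for a diagonal input weight (Theorem 1). To our knowledge, this is the first dimension-independent global guarantee for the problem.

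**2)** The order $\kappa^2/\epsilon^2$ cannot be improved unless $\mathrm P=\mathrm{NP}$, even if only global minimizers compete (Theorem 2). Consider instances with a diagonal input weight that have a minimizer of condition number at most $\kappa$. For large $\kappa$, the best polynomial-time approximation ratio on these instances is $\Theta(\kappa^2)$.

**3)** Starting BSUM at $\widehat W$ adds the bound $H_\sigma^\infty\le O(\chi(1+\kappa^2))H_\sigma^*$ to [1, Theorem 4] (Corollary 1). From other natural initial points, $H_\sigma^\infty/H_\sigma^*$ can be at least $n/4$ (Example 1).

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The $\mathbf e_i$ are unit vectors, $\mathbf 1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. Inputs of algorithms are rational, and time is counted in bit operations.

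Section 2 states the problem. Section 3 develops the algorithm, and Section 4 proves the matching lower bound. Sections 5 and 6 return to BSUM.

## 2 Sparse-Feedback LQ Formulation

The plant is
$$\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx,$$
with $n$ states and $m$ inputs. The pair $(A,B_2)$ lies in the convex hull of given vertices $(A_l,B_{2,l})$, $l\in[M]$. Put
$$Q_x=C^\top C,\quad R_u=D^\top D,\quad \Sigma=B_1B_1^\top,\quad R=\operatorname{diag}(Q_x,R_u),\quad b=\max_l\|B_{2,l}\|.$$

**Assumption 1.** $C^\top D=0$, the matrices $Q_x,R_u,\Sigma$ are positive definite, and $b>0$.

The condition $b>0$ only excludes plants without control. The other conditions are imposed in [1, Section 5].

Let $\mathcal L_l(X,Y)=A_lX+XA_l^\top-B_{2,l}Y-Y^\top B_{2,l}^\top$, with signs as in [3]. The feasible set $\mathscr C$ consists of the matrices
$$W=\begin{bmatrix}X&Y^\top\\Y&W_3\end{bmatrix}\succeq0,\qquad X=\operatorname{diag}(x_1,\dots,x_n),\qquad \mathcal L_l(X,Y)+\Sigma\preceq0\quad(l\in[M]).\tag{1}$$
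Write $y_j$ for the $j$th column of $Y$. Every $x_j$ is positive, since $x_j=0$ would give $y_j=0$ and then $\Sigma_{jj}\le0$. The gain $K=YX^{-1}$ has the same zero pattern as $Y$. It is stabilizing, and $\langle R,W\rangle$ bounds its squared $\mathcal H_2$-norm [1, Theorem 1]. By the Schur complement,
$$\langle R,W\rangle\ge\mathcal J(X,Y):=\langle Q_x,X\rangle+\sum_j y_j^\top R_uy_j/x_j .$$
Equality holds for $W_3=YX^{-1}Y^\top$, and we denote the resulting matrix by $W(X,Y)$.

The problems studied in [1] are
$$H_\sigma^*=\min_{W\in\mathscr C}H_\sigma(W),\qquad H_\sigma(W)=\langle R,W\rangle+\gamma f_\sigma(Y),\tag{$\mathbf P_\sigma$}$$
where $\gamma>0$, $f_0(Y)=\|Y\|_0$, and $f_\sigma(Y)=\sum_{i,j}(1-e^{-|Y_{ij}|/\sigma})$ for $\sigma>0$. If $\mathscr C\neq\emptyset$, the minimum exists because the sublevel sets are compact.

To keep computations rational, we also use $\phi_\sigma(t)=\min\{1,|t|/\sigma\}$, with $\phi_0(t)=\|t\|_0$. Put $\phi_\sigma(Y)=\sum_{i,j}\phi_\sigma(Y_{ij})$ and $\bar H(W)=\langle R,W\rangle+\gamma\phi_\sigma(Y)$. Then
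$$f_\sigma\le\phi_\sigma\le2f_\sigma,\qquad \phi_\sigma(aY)\le a\,\phi_\sigma(Y)\quad(a\ge1).\tag{2}$$

**Definition 1.** The condition number of $W\in\mathscr C$ is
$$\kappa(W)=b\|Y\|/\lambda_{\min}(\Sigma).$$
The number $\chi$ is the least positive integer with $\operatorname{Diag}(R_u)\preceq\chi R_u$, where $\operatorname{Diag}(R_u)$ is the diagonal part of $R_u$.

**Remark 1.** Since $Y=KX$, we have $\kappa(W)\le b\|K\|\|X\|/\lambda_{\min}(\Sigma)$. Thus $\kappa$ stays bounded in a growing network if $b$, $\|K\|$, $\|X\|$ and $\|\Sigma^{-1}\|$ do. The number $\chi$ is at most the condition number of $R_u$ rounded up. It equals $1$ for every diagonal $R_u$.

## 3 Multiscale Relaxation of the Sparse-Feedback LQ Problem

The algorithm has two layers. The outer layer solves a semidefinite relaxation that assigns a probability to each link. The inner layer uses these probabilities to remove links while nearly preserving (1). A rescaling then restores feasibility.

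### 3.1 Review of Optimization Background

We use the ellipsoid method in the following form. The exact separation oracle it needs is provided by Gaussian elimination.

**Lemma 1** ([19, Theorem 3.2.1]). *Suppose that all solutions of a rational system of linear matrix inequalities have norm at most $2^\nu$, where $\nu$ is given. In time polynomial in the encoding length and $\nu$, one can either find a rational solution or correctly report that the solution set contains no ball of radius $2^{-\nu}$.*

### 3.2 Solving the Inner Layer Rounding Problem

The data are a matrix $Y\in\mathbb R^{m\times n}$, a set $\mathcal F$ of its positions, numbers $p_e\in(0,1)$ for $e\in\mathcal F$, and $\tau>0$. They satisfy
$$|Y_e|\le\tau p_e\quad(e\in\mathcal F),\qquad \sum_{e\in\mathcal F\cap\ell}Y_e^2/p_e\le\tau^2\quad\text{for every row or column }\ell.\tag{3}$$
We are also given a convex quadratic polynomial $g(Z)$ on $\mathbb R^{m\times n}$, in which $Z_e^2$ has coefficient $h_e\ge0$.

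Let $\xi_e=Y_e/p_e-Y_e$ with probability $p_e$, and $\xi_e=-Y_e$ otherwise. This variable has mean zero and variance $v_e=Y_e^2(1/p_e-1)$. The next lemma compensates for such a perturbation by a diagonal correction.

**Lemma 2.** *Let $N\succ0$, $G=N^{-1}$ and $i\ne j$. For $\bar\mu_i\ge G_{ii}$ and $\bar\mu_j\ge G_{jj}$, put*
$$S=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top,\qquad \Delta=\bar\mu_j\mathbf e_i\mathbf e_i^\top+\bar\mu_i\mathbf e_j\mathbf e_j^\top .$$
*If $\xi$ has mean zero and variance $v$, then $N'=N-\xi S+(\xi^2+v)\Delta$ is always positive definite, and $\mathbb E\,(N')^{-1}\preceq G$.*

*Proof.* Let $G_1=(N+v\Delta)^{-1}\preceq G$. A positive semidefinite $2\times2$ matrix is at most twice its diagonal part, so $SG_1S\preceq SGS\preceq2\Delta$. With $F=\xi G_1^{1/2}SG_1^{1/2}$, this gives
$$G_1^{1/2}N'G_1^{1/2}\succeq I-F+F^2/2\succ0.$$
The identity $(1-t+t^2/2)(1+t+t^2/2)=1+t^4/4$ shows that $(I-F+F^2/2)^{-1}\preceq I+F+F^2/2$. Hence
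$$\mathbb E\,(N')^{-1}\preceq G_1+\tfrac v2G_1SG_1SG_1\preceq G_1+vG_1\Delta G_1.$$
The resolvent identity gives $G=G_1+vG_1\Delta G_1+v^2G_1\Delta G\Delta G_1$, and the last term is positive semidefinite. ∎

We now describe one sweep through $\mathcal F$ for $\tau=1$. For general $\tau$, it is applied to $Y/\tau$ and $g(\tau\,\cdot)$, which leaves each product $h_ev_e$ unchanged.

Regard the rows and columns as $m+n$ distinct nodes, and each position as an edge. The sweep maintains a matrix $Z$ and a vector $d\in\mathbb R_+^{m+n}$. It also partitions $\mathcal F$ into waiting, rounded and postponed edges, denoted by $\mathcal U,\mathcal R,\mathcal P$. From this state define
$$N=7I+\operatorname{diag}(d)-\begin{bmatrix}0&Z-Y\\(Z-Y)^\top&0\end{bmatrix}$$
and, for each node $a$,
$$\mu_a=(N^{-1})_{aa}+\tfrac1{42},\qquad \bar\mu_a=\tfrac1{42}\big\lceil42(N^{-1})_{aa}\big\rceil,\qquad \omega_a=d_a+\mu_a+2\sum_{e=\{a,a'\}\in\mathcal U}v_e\mu_{a'} .$$
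The potential is
$$\Phi=g(Z)+\gamma\,\#\{e\in\mathcal R:Z_e\ne0\}+\sum_{e=\{i,j\}\in\mathcal U}\big[h_ev_e+\gamma p_e(1+\omega_i+\omega_j)\big]+\sum_{e\in\mathcal P}\big[h_ev_e+8\gamma p_e\big].$$

> **Algorithm 1: One Sweep**
>
> **Given:** $Z=Y$, $d=0$, $\mathcal U=\mathcal F$, $\mathcal R=\mathcal P=\emptyset$. **Result:** $Z$ and $\mathcal P$.
>
> While $\mathcal U\neq\emptyset$, choose $e=\{i,j\}\in\mathcal U$.
>
> 1. If $\omega_i+\omega_j>7$, move $e$ to $\mathcal P$.
> 2. Otherwise move $e$ to $\mathcal R$. Simultaneously add $\xi_e$ to $Z_e$, $(\xi_e^2+v_e)\bar\mu_j$ to $d_i$, and $(\xi_e^2+v_e)\bar\mu_i$ to $d_j$. Use whichever of the two values of $\xi_e$ gives the smaller new $\Phi$.

**Proposition 1.** *Under (3), one can compute in deterministic polynomial time a matrix $\widehat Y$, equal to $Y$ outside $\mathcal F$, such that $\|\widehat Y-Y\|\le28\tau$ and*
$$g(\widehat Y)+\gamma\,\#\{e\in\mathcal F:\widehat Y_e\ne0\}\le g(Y)+\sum_{e\in\mathcal F}(h_ev_e+2\gamma p_e).\tag{4}$$

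*Proof.* First consider one sweep with $\tau=1$. Initially $\mu_a=1/6$, and (3) gives $\omega_a\le1/2$. So the initial $\Phi$ is at most the right side of (4).

Postponing $e$ lowers its own term in $\Phi$ and increases no $\omega_a$. In a rounding step, regard $\xi_e$ as random. By Lemma 2, $N$ stays positive definite and no $\mu_a$ increases in expectation. The expected increase of $d_i$ is $2v_e\bar\mu_j\le2v_e\mu_j$, and the term $2v_e\mu_j$ leaves $\omega_i$ when $e$ leaves $\mathcal U$. The same holds at $j$. Hence no $\omega_a$ increases in expectation.

The first two terms of $\Phi$ increase in expectation by at most $h_ev_e+\gamma p_e$, which is covered by the deleted term of $e$. Thus the better value of $\xi_e$ does not increase $\Phi$.

The possible values of $\xi_e^2+v_e$ are $Y_e^2/p_e$ and $Y_e^2(1-p_e)/p_e^2$. Both are at most $1$. So the new $d_i$ is at most $d_i+\mu_j\le\omega_i+\omega_j\le7$, and likewise for $d_j$. At the end, $N\succ0$ and $\max_a d_a\le7$ give $\|Z-Y\|\le14$. For general $\tau$, the bound is $14\tau$.

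Now let $\mathcal F'=\{e\in\mathcal P:4p_e<1\}$. Since $Z_e=Y_e$ on $\mathcal P$, the data $(Z,\mathcal F',4p,\tau/2)$ satisfy (3), with no larger variances. Apply the procedure recursively to these data, stopping when the set of positions is empty. There are at most $\lceil\log_4(1/\min_ep_e)\rceil$ sweeps. By induction, $\|\widehat Y-Z\|\le14\tau$ and
$$g(\widehat Y)+\gamma\,\#\{e\in\mathcal F':\widehat Y_e\ne0\}\le g(Z)+\sum_{e\in\mathcal F'}(h_ev_e+8\gamma p_e).$$
Each $e\in\mathcal P\setminus\mathcal F'$ contributes at most $\gamma\le8\gamma p_e$ to the left side of (4). That side is therefore at most the final $\Phi$ of the first sweep, which proves (4).

Finally, every entry of $Z$ is $0$, $Y_e$ or $Y_e/p_e$. Every $\bar\mu_a$ that is used is a multiple of $1/42$ in $[0,7]$. Thus all numbers have polynomial encoding length. ∎

### 3.3 The Outer Layer Relaxation

Sampling an entry with probability $p$ changes a cost $y^2/x$ into an expected cost $y^2/(px)$. This expression is not jointly convex. We therefore split each column of $Y$ among dyadic guesses $2^k$ for $x_j$.

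As in [1], a feasible point $W^{\rm f}$ is given. Call $W\in\mathscr C$ *relevant* if $\langle R,W\rangle\le\bar H(W^{\rm f})$. A relevant $W$ has trace at most $\rho=\bar H(W^{\rm f})/\lambda_{\min}(R)$. Consequently $x_j\le\rho$, $\|Y\|\le\rho$ and $\|y_j\|^2\le\rho x_j$. The $(j,j)$ entry of the Lyapunov inequality in (1) gives
$$\lambda_{\min}(\Sigma)\le2\|A_1\|x_j+2b\|y_j\|\le2(\|A_1\|+b)\sqrt{\rho x_j}.$$
We can thus compute an integer $L$, polynomially bounded in the input length, such that every relevant $W$ satisfies
$$2^{-L}\le x_j\le2^L,\qquad 2^{-L}\le\langle R,W\rangle\le2^L,\qquad\|Y\|\le2^L.$$

Fix $\epsilon\in(0,1]$ and put $\eta=\epsilon/8$. Compute a rational $\tau$ with
$$\frac{\eta\lambda_{\min}(\Sigma)}{64b}\le\tau\le\frac{\eta\lambda_{\min}(\Sigma)}{58b}.\tag{5}$$

Given $\beta\ge\tau$ and $\Gamma>0$, put $T=\beta^2/\tau^2\ge1$. For $i\in[m]$, $j\in[n]$ and integers $|k|\le L$, introduce scalars $\theta_{jk},s_{ijk},r_{ijk}$, vectors $y_{jk}\in\mathbb R^m$, and symmetric $m\times m$ matrices $V_{jk}$. These variables determine $X$ and $Y$ through
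$$x_j=\sum_k2^k\theta_{jk},\qquad y_j=\sum_ky_{jk}.$$
The system $\mathsf S(\beta,\Gamma)$ requires, for all indices,
$$\begin{bmatrix}\theta_{jk}&y_{jk}^\top\\y_{jk}&V_{jk}\end{bmatrix}\succeq0,\tag{6a}$$
$$\begin{bmatrix}s_{ijk}&r_{ijk}\\r_{ijk}&(V_{jk})_{ii}\end{bmatrix}\succeq0,\qquad r_{ijk}\le\beta s_{ijk},\qquad|(y_{jk})_i|\le r_{ijk}+\sigma s_{ijk},\tag{6b}$$
$$\sum_{j,k}V_{jk}\preceq\beta^2I,\qquad\sum_k\operatorname{Tr}V_{jk}\le\beta^2,\tag{6c}$$
$$\mathcal L_l(X,Y)+(1-\eta)\Sigma\preceq0,\tag{6d}$$
$$\langle Q_x,X\rangle+\sum_{j,k}2^{-k}\langle R_u,V_{jk}\rangle+8\chi T\gamma\sum_{i,j,k}s_{ijk}\le\Gamma.\tag{6e}$$

**Lemma 3.** *Suppose that a relevant $W$ satisfies $2\|Y\|\le\beta$ and*
$$(1+\eta)\big(\langle R,W\rangle+8\chi T\gamma\phi_\sigma(Y)\big)\le\Gamma.$$
*Then the method of Lemma 1 finds a solution of $\mathsf S(\beta,\Gamma)$ in polynomial time.*

*Proof.* For each $j$, take the index $k$ with $2^{k-1}<x_j\le2^k$ and set
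$$\theta_{jk}=2^{-k}x_j\in(\tfrac12,1],\qquad y_{jk}=y_j,\qquad V_{jk}=y_jy_j^\top/\theta_{jk},\qquad s_{ijk}=\phi_\sigma(Y_{ij}).$$
Let $r_{ijk}=|Y_{ij}|$ if $|Y_{ij}|>\sigma$, and $r_{ijk}=0$ otherwise. Set the variables with other indices $k$ to zero.

This point satisfies (6a) and (6b). Since $V_{jk}\preceq2y_jy_j^\top$, it satisfies (6c) with slack at least $\beta^2/2$. It satisfies (6d) with slack $\eta\Sigma$. The left side of (6e) equals $\mathcal J(X,Y)+8\chi T\gamma\phi_\sigma(Y)$, so the slack there is at least $\eta2^{-L}$.

Constraints (6a) and (6b) define a convex cone. They hold strictly at the point with all $\theta=s=1$, $y=0$, $r=\beta/2$ and $V=\beta^2I$. Add a small positive multiple of this point to the one constructed above. The slacks allow a multiple of size $2^{-\mathrm{poly}}$, where the polynomial is in the encoding length of the system and the data and does not depend on $W$. A ball of radius $2^{-\mathrm{poly}}$ about the resulting point consists of solutions.

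Finally, (6c) bounds the $V_{jk}$, and (6e) bounds the $\theta_{jk}$ and $s_{ijk}$. Then (6a) and (6b) bound the other variables. All these bounds are $2^{\mathrm{poly}}$, so Lemma 1 applies. ∎

**Lemma 4.** *From any rational solution of $\mathsf S(\beta,\Gamma)$, one can compute in polynomial time a matrix $W'\in\mathscr C$ with $\bar H(W')\le\Gamma/(1-2\eta)$.*

*Proof.* Each $x_j$ is positive. Otherwise all $\theta_{jk}$ and $y_{jk}$ with this $j$ would vanish, contradicting (6d).

*Step 1: discarding large scales.* Let $\mathcal K_j=\{k:2^k\le Tx_j\}$. With sums over $k\in\mathcal K_j$, define
$$y_j'=\sum y_{jk},\quad V_j=\sum V_{jk},\quad U_j=\sum2^{-k}V_{jk},\quad s_{ij}=\sum s_{ijk},\quad r_{ij}=\sum r_{ijk}.$$
Let $Y'$ have columns $y_j'$. The definition of $x_j$ gives $\sum_{k\notin\mathcal K_j}\theta_{jk}\le1/T$. Summing (6a) over $k\notin\mathcal K_j$ and taking a Schur complement yields
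$$(y_j-y_j')(y_j-y_j')^\top\preceq T^{-1}\sum_{k\notin\mathcal K_j}V_{jk}.$$
Summing over $j$ and using (6c), we get $\|Y-Y'\|\le\tau$.

Next, multiply (6a) on both sides by $\operatorname{diag}(2^{k/2},2^{-k/2}I)$ and sum over $\mathcal K_j$. This gives the first inequality below. The second follows from the definition of $\mathcal K_j$:
$$\Xi_j:=U_j-y_j'y_j'^\top/x_j\succeq0,\qquad V_j\preceq Tx_jU_j.\tag{7}$$
Summing (6b) over $\mathcal K_j$ gives
$$r_{ij}^2\le s_{ij}(V_j)_{ii},\qquad r_{ij}\le\beta s_{ij},\qquad|Y'_{ij}|\le r_{ij}+\sigma s_{ij}.\tag{8}$$

*Step 2: rounding.* Put
$$p_{ij}=4\chi Ts_{ij},\qquad\mathcal F=\{(i,j):p_{ij}<1,\ |Y'_{ij}|>2\sigma s_{ij}\}.$$
Outside $\mathcal F$ we have $\phi_\sigma(Y'_{ij})\le p_{ij}$. On $\mathcal F$, (8) gives $0<|Y'_{ij}|\le2r_{ij}$. Hence $p_{ij}>0$ and
$$\frac{|Y'_{ij}|}{p_{ij}}\le\frac{\beta}{T}\le\tau,\qquad\frac{(Y'_{ij})^2}{p_{ij}}\le\frac{(V_j)_{ii}}{\chi T}.\tag{9}$$
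By (6c), the sums of $(V_j)_{ii}$ over $i$ and over $j$ are each at most $\beta^2$. Thus (3) holds for $Y'$. Apply Proposition 1 with $g(Z)=\operatorname{Tr}(R_uZX^{-1}Z^\top)$, for which $h_{ij}=(R_u)_{ii}/x_j$. Its output $\widehat Y$ satisfies $\|\widehat Y-Y\|\le29\tau$.

*Step 3: bounding the cost.* For $(i,j)\in\mathcal F$, (7), (9) and $\chi\ge1$ give
$$h_{ij}v_{ij}\le(R_u)_{ii}\Big(\frac{(U_j)_{ii}}\chi-\frac{(Y'_{ij})^2}{x_j}\Big)\le\frac{(R_u)_{ii}}{\chi}(\Xi_j)_{ii}.$$
Since $\Xi_j\succeq0$ and $\operatorname{Diag}(R_u)\preceq\chi R_u$, it follows that
$$g(Y')+\sum_{e\in\mathcal F}h_ev_e\le g(Y')+\sum_j\langle R_u,\Xi_j\rangle=\sum_j\langle R_u,U_j\rangle .$$
Combining this with (4) and (6e), we obtain
$$\mathcal J(X,\widehat Y)+\gamma\phi_\sigma(\widehat Y)\le\langle Q_x,X\rangle+\sum_j\langle R_u,U_j\rangle+2\gamma\sum_{i,j}p_{ij}\le\Gamma .$$

*Step 4: restoring feasibility.* By (6d) and (5),
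$$\mathcal L_l(X,\widehat Y)\preceq-(1-\eta)\Sigma+58b\tau I\preceq-(1-2\eta)\Sigma.$$
Therefore $W'=W(X,\widehat Y)/(1-2\eta)$ belongs to $\mathscr C$. The bound on $\bar H(W')$ follows from Step 3 and (2). ∎

### 3.4 Approximation Analysis

The appropriate values of $\beta$ and $\Gamma$ are unknown, so the algorithm searches two geometric grids.

> **Algorithm 2: Multiscale Relaxation Sparse-Feedback LQ**
>
> **Given:** the data of $(\mathbf P_\sigma)$, $\epsilon\in(0,1]$ and $W^{\rm f}\in\mathscr C$. **Result:** $\widehat W$.
>
> 1. Let $\beta$ range over the numbers $\tau2^a\le\max\{\tau,2^{L+2}\}$, $a=0,1,\dots$
> 2. For each $\beta$, let $\Gamma$ range over the numbers $2^{-L}(1+\eta)^a\le2(2^L+8\chi T\gamma mn)$, $a=0,1,\dots$
> 3. Apply Lemma 1 to each $\mathsf S(\beta,\Gamma)$. Whenever a solution is found, compute $W'$ by Lemma 4.
> 4. Among $W^{\rm f}$ and these matrices, return one with the least $\bar H$.

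**Theorem 1.** *Let Assumption 1 hold, $\sigma\ge0$ and $\epsilon\in(0,1]$. Algorithm 2 is deterministic and runs in time polynomial in the input length and $1/\epsilon$. Its output $\widehat W$ belongs to $\mathscr C$ and satisfies, for every $W\in\mathscr C$,*
$$H_\sigma(\widehat W)\le(1+\epsilon)\langle R,W\rangle+c_0\,\chi\max\Big\{1,\frac{\kappa(W)^2}{\epsilon^2}\Big\}\,\gamma f_\sigma(Y).\tag{10}$$
*Here $c_0$ is an absolute constant, and one may take $c_0=2^{27}$.*

*Proof.* The grids contain polynomially many numbers, each of polynomial encoding length. This gives the running time. Feasibility follows from Lemma 4.

If $W$ is not relevant, then $H_\sigma(\widehat W)\le\bar H(W^{\rm f})<\langle R,W\rangle$, so (10) holds. Otherwise, take the least $\beta$ in the grid with $\beta\ge2\|Y\|$. Then $\beta\le\max\{\tau,4\|Y\|\}$, and (5) gives
$$T\le\max\{1,2^{22}\kappa(W)^2/\epsilon^2\}.$$
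Let $\Gamma_0=\langle R,W\rangle+8\chi T\gamma\phi_\sigma(Y)$. The second grid contains some $\Gamma\in[(1+\eta)\Gamma_0,(1+\eta)^2\Gamma_0]$. By Lemmas 3 and 4,
$$H_\sigma(\widehat W)\le\bar H(\widehat W)\le\frac{(1+\eta)^2}{1-2\eta}\Gamma_0\le(1+\epsilon)\Gamma_0 .$$
Now (10) follows from $\phi_\sigma\le2f_\sigma$ and $1+\epsilon\le2$. ∎

**Remark 2.** The algorithm needs no knowledge of $\kappa(W)$. The factors in (10) do not depend on $m$, $n$, $M$, the norms of the $A_l$, or the spread of the $x_j$. The constant $c_0$ is large and has not been optimized, so the theorem identifies the order of the loss rather than a practical numerical bound.

## 4 Optimality of the Approximation Factor

We first prove hardness for a hitting set problem with a block structure, and then embed it in $(\mathbf P_0)$. The use of long codes and intersecting families follows Holmerin [20] and Dinur, Guruswami, Khot and Regev [21]. The starting point is the following consequence of the PCP and parallel repetition theorems.

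**Lemma 5** ([22, 23, 24]). *For every $\delta>0$ there is a finite label set $\mathcal A$ for which the following problem is NP-hard. The input is a regular graph with a set of admissible label pairs on each edge. The task is to distinguish the case in which some labeling satisfies every edge from the case in which no labeling satisfies more than a fraction $\delta$ of the edges.*

The usual statement has a biregular bipartite graph. To make it regular, replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves the optimal fraction, as one sees by choosing a random copy of each vertex.

The next bound goes back to Frankl [25]. We include a short Fourier proof in the spirit of [26].

**Lemma 6.** *Let $\mathbb P$ be the distribution on subsets of $\mathcal A$ that includes each element independently with probability $1/4$. If $|U\cap V|\ge k$ for all $U,V\in\mathcal G$, then $\mathbb P(\mathcal G)\le3^{-k}$.*

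*Proof.* Let $\varphi_a(U)=\sqrt3$ for $a\in U$, and $\varphi_a(U)=-1/\sqrt3$ otherwise. The products $\prod_{a\in J}\varphi_a$, $J\subseteq\mathcal A$, form an orthonormal basis. Let $c_J$ be the coefficients of the indicator of $\mathcal G$ in this basis, and put
$$\psi(\zeta)=\sum_Jc_J^2\zeta^{|J|}=\sum_{U,V\in\mathcal G}\mathbb P(U)\mathbb P(V)\prod_{a\in\mathcal A}\big(1+\zeta\varphi_a(U)\varphi_a(V)\big).$$
The first expression gives $\psi(0)=\mathbb P(\mathcal G)^2$ and $|\psi|\le\mathbb P(\mathcal G)$ on the unit circle. The second shows that $(1+3\zeta)^k$ divides $\psi$. On the unit circle, $|3+\zeta|=|1+3\zeta|$. The maximum principle for the polynomial $\psi(\zeta)(3+\zeta)^k/(1+3\zeta)^k$ therefore gives $3^k\mathbb P(\mathcal G)^2\le\mathbb P(\mathcal G)$. ∎

We call the sets $\{j\}\times[q]$ the *blocks* of $[n]\times[q]$.

**Lemma 7.** *Fix a positive multiple $q$ of $4$. Consider families $\mathcal E$ of nonempty subsets of $[n]\times[q]$, each meeting at most four blocks. It is NP-hard to distinguish the following cases.*

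- *Yes: some hitting set of $\mathcal E$ has exactly one element in each block.*
- *No: every hitting set of $\mathcal E$ has more than $qn/32$ elements.*

*Proof.* Apply Lemma 5 with $\delta=1/(3q^2)$. Index the blocks by pairs $(u,\pi)$, where $u$ is a vertex and $\pi:\mathcal A\to[q]$ is any map.

For each edge $uv$, put $u_1=u_2=u$ and $u_3=u_4=v$. Consider all maps $\pi_1,\dots,\pi_4$ and all sets $S_1,\dots,S_4\subseteq[q]$ of size $q/4$ such that
$$(\pi_1^{-1}S_1\cap\pi_2^{-1}S_2)\times(\pi_3^{-1}S_3\cap\pi_4^{-1}S_4)$$
contains no admissible pair for $uv$. For each such choice, include in $\mathcal E$ the set
$$\bigcup_{k=1}^4\{((u_k,\pi_k),a):a\notin S_k\}.\tag{11}$$
The construction is polynomial because $q$ and $\mathcal A$ are fixed.

Suppose that a labeling $\ell$ satisfies all edges. Choosing the element $\pi(\ell(u))$ in each block $(u,\pi)$ then hits every set (11).

Conversely, let $\mathcal Z$ be a hitting set of size at most $qn/32$. Call a block *heavy* if it contains more than $q/4$ elements of $\mathcal Z$. Call a vertex *good* if at most half of its blocks are heavy. At most $1/8$ of all blocks are heavy, so at least $3/4$ of the vertices are good. By regularity, at least half of the edges have two good endpoints.

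Let $u$ be good. By pigeonholing, there is a set $S_u$ of size $q/4$ that contains the elements of $\mathcal Z$ in block $(u,\pi)$ for at least a fraction $2^{-q-1}$ of the maps $\pi$. For a uniformly random $\pi$, the set $\pi^{-1}S_u$ has distribution $\mathbb P$. Since $2^{-q-1}>3^{-q-1}$, Lemma 6 provides two such maps $\pi,\pi'$, possibly equal, for which
$$\Lambda_u=\pi^{-1}S_u\cap(\pi')^{-1}S_u$$
has at most $q$ elements.

If an edge $uv$ has good endpoints, then $\Lambda_u\times\Lambda_v$ contains an admissible pair. Otherwise the corresponding set (11) would belong to $\mathcal E$ and miss $\mathcal Z$. Choose a uniform label from each nonempty $\Lambda_u$, independently, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $1/(2q^2)>\delta$. ∎

**Theorem 2.** *Fix a rational $\epsilon>0$ and an integer $\alpha\ge2$, and put $\bar\kappa=46\min\{1,12\epsilon\}\sqrt\alpha$. Suppose that a polynomial-time algorithm, given an instance of $(\mathbf P_0)$ with $\chi=1$ and a feasible point, returns $\widehat W\in\mathscr C$ such that*
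$$H_0(\widehat W)\le(1+\epsilon)\langle R,W^*\rangle+\alpha\gamma\|Y^*\|_0\tag{12}$$
*for every global minimizer $W^*$ with $\kappa(W^*)\le\bar\kappa$. Then $\mathrm P=\mathrm{NP}$.*

*Proof.* *Step 1: the plant.* Take a family $\mathcal E$ from Lemma 7 with $q=128\alpha$. Index the states by $[n]$ and the inputs by $[n]\times[q]$. Set
$$t=\frac{12\epsilon}{1+12\epsilon},\qquad\gamma=\frac\epsilon\alpha,\qquad\varrho=\Big(\frac{\min\{1,\epsilon\}}\alpha\Big)^2,\qquad \Sigma=Q_x=I,\qquad R_u=\varrho I.$$
Then $\varrho\le\gamma$ and $\varrho\le\min\{1,\epsilon\}/4$.

Let $\Omega_{jk}=\operatorname{sign}(k-j)$. For $E\in\mathcal E$, let $u_E\in\mathbb R^n$ be the indicator vector of the blocks that meet $E$, normalized to unit length. The matrix $\Pi_E=u_Eu_E^\top$ is rational. The uncertainty polytope has three kinds of vertices:

- (a) $A=-\frac12I+\Omega$ and $B_2=0$.
- (b) For each $j\in[n]$: $A=-\frac12I+\frac t2\mathbf e_j\mathbf e_j^\top$ and $B_2=\frac t2\sum_{a\in[q]}\mathbf e_j\mathbf e_{(j,a)}^\top$.
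- (c) For each $E\in\mathcal E$: $A=-\frac{1-t}2I-4t(I-\Pi_E)$ and $B_2=4t\sum_{(j,a)\in E}\mathbf e_j\mathbf e_{(j,a)}^\top$.

At every vertex $A+A^\top\preceq-(1-t)I$, so $W(I/(1-t),0)$ is feasible. Each $B_2$ has orthogonal rows, which gives $b\le4t\sqrt q\le\bar\kappa$.

*Step 2: bounds for feasible points.* Let $W\in\mathscr C$ and $d_j=x_j-1$. The $2\times2$ principal submatrices of the inequality for (a) give $d_j\ge0$ and $(d_j-d_k)^2\le d_jd_k$. Hence
$$d_k\ge d_j/3\ge0\qquad\text{for all }j,k.\tag{13}$$
The $(j,j)$ entry of the inequality for (b) gives $\|y_j\|_1\ge1-d_j/(12\epsilon)$. We claim that
$$x_j+\varrho\|y_j\|^2/x_j+\gamma\|y_j\|_0\ge1+\varrho+\gamma.\tag{14}$$
If $y_j=0$, then $d_j\ge12\epsilon\ge\varrho+\gamma$. If $\|y_j\|_0\ge2$, the claim follows from $\gamma\ge\varrho$. If $\|y_j\|_0=1$, then
$$\|y_j\|^2/x_j\ge2\|y_j\|-x_j\ge1-d_j\big(1+1/(6\epsilon)\big),$$
and the claim follows from $\varrho(1+1/(6\epsilon))\le1$. Summing (14) gives $H_0^*\ge(1+\varrho+\gamma)n$.

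*Step 3: the Yes case.* Let $\{(j,a_j):j\in[n]\}$ be a hitting set. Put $Y^*=\sum_j\mathbf e_{(j,a_j)}\mathbf e_j^\top$ and $W^*=W(I,Y^*)$. The inequalities for (a) and (b) hold with equality.

For (c), choose $j$ with $(j,a_j)\in E$. The left side of the inequality is at most
$$tI-8t(I-\Pi_E+\mathbf e_j\mathbf e_j^\top).$$
This matrix is negative semidefinite, because
$$\|\Pi_E-\mathbf e_j\mathbf e_j^\top\|=\sqrt{1-(u_E)_j^2}\le\sqrt3/2<7/8.$$
Thus $W^*$ is feasible. Its value is $(1+\varrho+\gamma)n$, so it is a global minimizer. Also $\kappa(W^*)=b\le\bar\kappa$. By (12),
$$H_0(\widehat W)\le(1+\epsilon)(1+\varrho)n+\epsilon n\le(1+\tfrac52\epsilon)n.$$

*Step 4: the No case.* Let $W\in\mathscr C$. If the indices of the nonzero rows of $Y$ form a hitting set, then $\|Y\|_0>4\alpha n$. Since $x_j\ge1$, this gives $H_0(W)\ge(1+4\epsilon)n$.

Otherwise $B_2Y=0$ at the vertex of some $E\in\mathcal E$. Testing its inequality with $u_E$ gives $u_E^\top Xu_E\ge1/(1-t)=1+12\epsilon$. So some $d_j$ is at least $12\epsilon$, and by (13) every $d_k$ is at least $4\epsilon$. Again $H_0(W)\ge(1+4\epsilon)n$.

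Comparing $H_0(\widehat W)$ with $(1+3\epsilon)n$ therefore distinguishes the two cases of Lemma 7. ∎

**Remark 3.** Since $\bar\kappa\le552\,\epsilon\sqrt\alpha$, the excluded factor $\alpha$ is at least $(\bar\kappa/(552\epsilon))^2$. Thus, for $\sigma=0$, $\chi=1$ and large $\kappa/\epsilon$, the factor in (10) is optimal in both $\kappa$ and $\epsilon$ up to an absolute constant. The choice $\epsilon=\alpha-1$ excludes the ordinary approximation ratio $(\bar\kappa/46)^2$, whereas Theorem 1 with $\epsilon=1$ achieves $c_0\bar\kappa^2$.

## 5 Connection with BSUM and Distributed Controllers

For $\sigma>0$, eliminating the auxiliary variable from the BSUM iteration of [1] gives
$$W^{k+1}=\operatorname*{argmin}_{W\in\mathscr C}\ \langle R,W\rangle+\frac\gamma\sigma\sum_{i,j}e^{-|Y^k_{ij}|/\sigma}|Y_{ij}|+\frac1{2\lambda}\|W-W^k\|_F^2,\qquad\lambda>0.\tag{15}$$
Theorem 4 of [1] allows any feasible initial point. The bound below therefore holds in addition to its conclusions.

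**Corollary 1.** *Let $W^*$ minimize $H_\sigma$, and put $\alpha=c_0\chi\max\{1,\kappa(W^*)^2\}$. Let $\widehat W$ be the output of Algorithm 2 with $\epsilon=1$.*

1. *If $\sigma>0$ and (15) starts at $\widehat W$, then $H_\sigma^\infty:=\lim_kH_\sigma(W^k)\le\alpha H_\sigma^*$, and every cluster point has the value $H_\sigma^\infty$.*
2. *If $\sigma=0$, let $W'$ minimize $\langle R,W\rangle$ over those $W\in\mathscr C$ whose block $Y$ vanishes wherever that of $\widehat W$ does. Then $W'$ is a local minimizer of $(\mathbf P_0)$, and $H_0(W')\le\alpha H_0^*$.*

*Proof.* Theorem 1 gives $H_\sigma(\widehat W)\le\alpha H_\sigma^*$.

After a constant is added, the objective of (15) majorizes $H_\sigma$ and agrees with it at $W^k$, by concavity of $1-e^{-t/\sigma}$. Hence $H_\sigma(W^k)$ is nonincreasing. The first statement follows by continuity.

For the second statement, $H_0(W')\le H_0(\widehat W)$ by construction. A feasible point near $W'$ keeps all links of $W'$. If it has no other link, its LQ term is no smaller. If it has another link, its penalty increases by at least $\gamma$, while its LQ term changes by less than $\gamma$. ∎

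**Remark 4.** Distributed designs may forbid some links in advance [1, Section 6]. In that case, fix the corresponding components of every $y_{jk}$ at zero. The points used in Lemma 3 respect this restriction, and the rounding in Lemma 4 never changes a zero entry. Theorem 1 therefore also holds for the restricted feasible set, with the same constant.

## 6 An Example

The following example shows that $H_\sigma^\infty=H_\sigma^*$ can fail by an unbounded factor, even without uncertainty.

**Example 1.** Let $m=n$, $M=1$ and $\Pi=\mathbf 1\mathbf 1^\top/n$. Take
$$A=\Pi-I,\qquad B_2=\Pi,\qquad\Sigma=Q_x=R_u=I,\qquad\gamma=1.$$
The point $W(I/2,I/2)$ is feasible. It has LQ term $n$, exactly $n$ links, and $\kappa=1/2$. Hence $H_\sigma^*\le2n$, and Algorithm 2 with $\epsilon=1$ returns a value $O(n)$.

For permutation matrices $P_1,P_2$, congruence by $\operatorname{diag}(P_1,P_2)$ preserves $\mathscr C$ and $H_\sigma$. Start (15) at a point that is invariant under all these maps. By averaging, both convex relaxations of [1] with equal weights have such a minimizer.

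Each subproblem (15) has a unique solution, so every iterate is invariant. Thus $Y^k=c_k\mathbf 1\mathbf 1^\top$ for some scalar $c_k$. Testing the Lyapunov inequality in (1) with $\mathbf 1$ gives $c_k\ge1/(2n)$. For $0<\sigma\le1/(2n)$, it follows that
$$H_\sigma^\infty\ge(1-e^{-1})n^2\ge\frac n4\,H_\sigma^*.$$
Changing $\sigma$ between iterations preserves the invariance. The continuation scheme of [1] therefore also keeps all $n^2$ links.

## 7 Conclusion

The $\ell_0$-penalized problem of [1] and all its continuous approximations admit a polynomial-time global guarantee with dimension-independent factors. For the $\ell_0$ problem with a diagonal input weight, the factor $\kappa^2/\epsilon^2$ has the optimal order unless $\mathrm P=\mathrm{NP}$.

As in [1], the comparison is with designs certified by a diagonal Lyapunov matrix. The lower bound uses polynomially many uncertainty vertices. The best factor for a single known plant, the optimal dependence on $\chi$, and the extension to group penalties remain open.
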